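# Composite Resource Scheduling at Speed 1+ε in Time Near-Linear in the Number of Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A job in a networked control system uses the network for sensing, a processor for computing, and the network again for actuating, all within one end-to-end deadline. The resulting composite resource scheduling (CRS) problem is strongly NP-hard, and its general case has been treated by heuristics. We give an efficient approximation scheme for it. The scheme covers offline preemptive scheduling with arbitrary release times and deadlines, for any fixed number of resources and of segments per job. Given $N$ jobs, it either proves them infeasible or finds intermediate deadlines under which EDF succeeds at speed $1+\varepsilon$. For fixed $\varepsilon$ it takes $O(N\log N)$ arithmetic operations. For periodic tasks, $N$ counts the jobs in a hyper-period, and we prove that no scheme is even pseudo-polynomial in the task description unless P = NP. We give two extensions, again for fixed numbers of resources and segments. If jobs have alternative modes with costs, the optimal unit-speed cost can be matched at speed $1+\varepsilon$ in polynomial time. For constrained-deadline sporadic tasks, the best per-task intermediate deadlines can be matched at speed $1+\varepsilon$ in time polynomial in the task description.

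## I. Introduction

A networked control system closes its control loops over a shared network and a shared processor. Each loop must deliver its measurements, compute a decision and deliver that decision before a deadline. A choice made on one resource determines when work becomes available on the other, so the two must be scheduled together.

Wu et al. [1] formalized this as the composite resource scheduling (CRS) problem and showed it to be strongly NP-hard. They gave exact algorithms for two cases in which two of the three segments have unit length. For the general case they gave an $O(N^4)$ heuristic, where $N$ is the number of jobs. It adjusts intermediate deadlines and reruns Earliest Deadline First (EDF). The heuristic has no performance guarantee, so when its greedy stage fails, the designer does not learn whether the task set is feasible. Heuristics have played this role in end-to-end scheduling since at least Bettati and Liu [2].

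The usual guarantee for hard deadlines is a speedup factor [3]: every instance feasible at unit speed must be scheduled on resources that are faster by that factor. When all jobs share one release time and one deadline, factor $1+\varepsilon$ follows from the makespan scheme of Jansen, Solis-Oba and Sviridenko [4]. That scheme allows an error proportional to the length of the whole schedule. In a multi-rate system, such an error can exceed the entire period of a fast loop.

We obtain factor $1+\varepsilon$ for arbitrary release times and deadlines. For fixed numbers of preemptive resources and of segments per job, our algorithm takes
$$2^{\mathrm{poly}(1/\varepsilon)}N+\mathrm{poly}(1/\varepsilon)\,N\log N$$
operations. To our knowledge, it is the first such scheme for CRS, or for preemptive flow shops and job shops with hard release times and deadlines. It also gives a guarantee without faster hardware. In the time-slotted model of [1], it schedules every task set that would remain feasible if all execution times grew by the factor $1+\varepsilon$.

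The proof rests on two facts. First, up to a small error, the demand in a time interval depends only on the choices made for nearby jobs whose relative deadlines are comparable to its length. Second, these choices matter only where jobs of one time scale use a noticeable share of a resource. In a feasible instance, a typical instant is near such places at only boundedly many scales. We deduce that the dependencies between the choices have bounded treewidth, however many scales the instance contains.

Section II defines the problem and shows that the dependence on the number of jobs cannot be replaced by one on the number of periodic tasks. Section III proves the main result. Section IV adds modes and costs, which cover multiple channels, multiple cores and skipped jobs. Section V treats sporadic tasks. Section VI discusses earlier work, and Section VII lists open questions.

## II. Task Model and Problem Formulation

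### A. Task Model

A periodic composite task [1] is a tuple $\tau_i=(T_i,D_i,C_{i,s},C_{i,c},C_{i,a})$ with $D_i\le T_i$. It releases a job at every multiple of $T_i$, due $D_i$ time units later. The job runs for $C_{i,s}$ units on the network, then $C_{i,c}$ on the processor, then $C_{i,a}$ on the network. We identify a set of $n$ tasks with the $N=\sum_i\mathcal H/T_i$ jobs of its hyper-period $\mathcal H$.

Our algorithms work in a wider *general model*, with $m$ preemptive resources and an explicit list of $N$ jobs.

- Job $j$ has an integer release time $r_j\ge0$, an integer deadline $d_j>r_j$, and a partially ordered set of at most $k$ segments.
- Segment $\sigma$ has a prescribed resource and a positive rational execution time $C_\sigma$. It may start once its predecessors have finished.
- A resource runs one segment at a time. At speed $s$ it performs $s$ units of work per time unit.

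CRS is a special case with $m=2$ and $k=3$. **Throughout, $m$ and $k$ are fixed**, and $\mathrm{poly}(1/\varepsilon)$ denotes a polynomial that may depend on them. We count arithmetic operations on numbers of polynomial length, including rounding to an integer or a power of two.

### B. Problem Formulation

**Definition 1. Window Assignment, Demand and Load:** A *window assignment* $W$ gives each segment $\sigma$ of each job $j$ a closed interval $W_\sigma\subseteq[r_j,d_j]$ of positive length. If $\sigma$ precedes $\sigma'$, then $W_\sigma$ must end no later than $W_{\sigma'}$ starts. The *demand* $\mathrm{dem}_\rho(W,I)$ is the total execution time of the segments on resource $\rho$ whose windows lie in the interval $I$. The *load* is
$$\mathrm{load}(W)=\max_{\rho,I}\ \mathrm{dem}_\rho(W,I)/|I|.$$

**Example 1.** Two composite jobs have release time 0, deadline 5, and execution times $(1,2,1)$ and $(2,1,1)$. The windows $[0,1],[1,3],[3,4]$ for the first and $[0,3],[3,4],[4,5]$ for the second have load 1.

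**Lemma 1.** *(a) A job set is feasible at speed $s$ if and only if some window assignment has load at most $s$. Given such an assignment, EDF on each resource produces a feasible schedule.*

*(b) If execution times are integers, an assignment of load at most 1 yields a unit-speed schedule that switches segments only at integer times.*

*Proof.* On one resource of speed $s$, EDF meets a set of windows exactly when no interval $I$ has demand above $s|I|$ [5]. Meeting the windows enforces the precedence constraints. Conversely, the start and finish times in a feasible schedule define windows of load at most $s$.

For (b), round all endpoints down. This preserves their order and keeps them in $[r_j,d_j]$. Each window had length at least 1, so it keeps positive length. Segments whose new windows lie in an integer interval $[a,b]$ had their old windows in $[a,b']$ for some $b'<b+1$. Their total work is an integer below $b-a+1$, and hence at most $b-a$. EDF on these integer data switches only at integer times. ∎

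**Approximate CRS Problem:** Given a job set and $\varepsilon\in(0,1]$, either find a window assignment of load at most $1+\varepsilon$, or correctly report that the job set is infeasible at unit speed.

**TABLE I.** Results for fixed $m$, $k$ and $\varepsilon$.

| Model | Benchmark | Complexity at speed $1+\varepsilon$ |
|---|---|---|
| $n$ periodic composite tasks | any schedule | strongly coNP-hard for small $\varepsilon$ (Theorem 1) |
| General, $N$ jobs | any schedule | $O(N\log N)$ (Theorem 2) |
| Multi-mode, $N$ jobs | cheapest schedule | polynomial (Theorem 3) |
| $n$ sporadic tasks, $D_i\le T_i$ | any per-task windows | polynomial (Theorem 4) |

We begin with the negative result, which explains why Sections III and IV measure time in jobs.

**Theorem 1.** *There is a constant $\varepsilon_0>0$ for which it is coNP-hard to distinguish periodic composite task sets that are feasible at unit speed from those that are infeasible at speed $1+\varepsilon_0$. This holds even if all parameters are positive integers written in unary.*

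*Proof.* For 3-CNF formulas in which every variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those in which a certain constant fraction of the clauses must fail [6]. Form a triangle for each clause and join complementary literal occurrences. The independence number of this graph is the maximum number of satisfiable clauses. Hence there is a rational $\gamma\in(0,1/3)$ with the following property. For graphs with $\nu$ vertices and degree at most 6, it is NP-hard to distinguish independence number at least $\nu/3$ from at most $\alpha\nu$, where $\alpha=1/3-\gamma$.

Let $K=\lceil25/\gamma\rceil$ and $P=K(K+1)\cdots(K+6)$. Greedily choose $g_v\in\{K,\dots,K+6\}$ so that adjacent vertices get different values. Give the edges distinct primes $q_e$, using the smallest primes above $P$. Create an *anchor* task and one task per vertex:
$$\tau_0=\Big(P,\ 2K,\ K-1,\ (1-\alpha)(K-1),\ \tfrac12\Big),\qquad 
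\tau_v=\Big(g_v\prod_{e\ni v}q_e,\ K,\ \tfrac1{K\nu},\ \tfrac{K-2}{\nu},\ \tfrac1{K\nu}\Big).$$
A common scaling by $O(\nu)$ makes all parameters integers of magnitude polynomial in $\nu$.

Call $v$ *present in frame $t$* if $\tau_v$ releases a job at $tP+g_v$. Since $g_v$ divides $P$, this means that $q_e$ divides $tP+g_v$ for every $e\ni v$. The two ends of an edge $e=uv$ are never both present, because $0<|g_u-g_v|<q_e$. Conversely, $P$ is invertible modulo each $q_e$. By the Chinese remainder theorem, all vertices of any independent set are present in a common frame.

**Case 1: the independence number is at most $\alpha\nu$.** Relative to their release times, give vertex jobs the windows $[0,1]$, $[1,K-1]$, $[K-1,K]$, and anchor jobs the windows $[0,K]$, $[K,2K-1]$, $[2K-1,2K]$. Spread each segment uniformly over its window.

On the network, the anchor has rate at most $1-1/K$ and the vertex tasks have total rate at most $1/K$. On the processor, each vertex task has rate at most $1/\nu$. The releases of $\tau_v$ differ from $tP$ by multiples of $g_v$, so only present vertices overlap the anchor's computing window in frame $t$. The total rate there is at most $(1-\alpha)+\alpha$. All total rates are at most 1, so the load is at most 1.

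**Case 2: the independence number is at least $\nu/3$.** Take a frame $t$ with at least $\nu/3$ present vertices, and a feasible schedule at speed $s\ge1$. The anchor cannot compute before $tP+(K-1)/s$. Between that time and $tP+2K+6$, the processor must perform at least
$$(1-\alpha)(K-1)+(K-2)/3\ \ge\ (1+\gamma)(K-2)$$
units of work. Thus $s(2K+6)\ge(2+\gamma)(K-2)$, which gives $s\ge1+\gamma/2-6/K>1+\gamma/4$.

The theorem follows with $\varepsilon_0=\gamma/4$. ∎

## III. CRS Problem under General Model

### A. Algorithm Overview

We round the windows of each job to a grid proportional to its relative deadline. We then group the jobs into cells by position and scale, and reduce the joint choices of each cell to a short menu. Selecting from the menus is a constraint program, which we show has bounded treewidth.

Powers of two may have negative exponents. Let $\theta$ be the largest power of two not exceeding $\varepsilon/32$, and put
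$$B=\frac4\theta,\qquad \delta=B^{-(4k+2)},\qquad \eta=\frac{\theta\delta}{64},\qquad \kappa=\frac8{\theta\delta},\qquad \Lambda=\frac{3m}\eta .$$
These numbers and their inverses are at most $\mathrm{poly}(1/\varepsilon)$.

**Definition 2. Scale, Option and Cell:** The *scale* $L_j$ of job $j$ is the power of two with $L_j/2<d_j-r_j\le L_j$. An *option* of $j$ is a valid choice of its windows with all endpoints multiples of $\delta L_j$. A *grid assignment* picks an option for every job.

A *cell* is an interval $Q=[x_Q,x_Q+|Q|)$, where $|Q|\ge1$ is a power of two and $x_Q$ is a multiple of $|Q|$. Job $j$ *belongs to* the cell of length $L_j$ that contains $r_j$. Two cells are *neighbours* if their lengths differ by a factor of at most $\kappa$ and $|x_Q-x_{Q'}|\le\kappa\min(|Q|,|Q'|)$.

A job has at most $(1/\delta+1)^{2k}$ options. The jobs belonging to $Q$ must run within $[x_Q,x_Q+2|Q|]$.

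### B. Design details of the algorithm under general model

*1) Rounding the windows.* A schedule may give several consecutive segments windows much shorter than a grid step. We therefore expand windows geometrically, taking the space from the longest gap between endpoints. Write $I^+$ for the interval $I$ extended by $\theta|I|$ at each end.

**Lemma 2.** *For every window assignment $W$ there is a grid assignment $W'$ with $W_\sigma\subseteq(W'_\sigma)^+$ for all $\sigma$. Consequently, $\mathrm{load}(W')\le(1+2\theta)\,\mathrm{load}(W)$.*

*Proof.* Fix a job $j$ and let $g=\delta L_j$. List its distinct window endpoints, together with $r_j$ and $d_j$, as $x_0<\dots<x_h$. Here $h\le2k+1$. A longest gap $[x_{p-1},x_p]$ has length $\lambda>L_j/(2h)$. Define
$$y_i=g\lceil x_i/g\rceil+gB^i\quad(i<p),\qquad y_i=g\lfloor x_i/g\rfloor-gB^{h-i}\quad(i\ge p).$$
We claim that $y_{i-1}<y_i$ and $[x_{i-1},x_i]\subseteq[y_{i-1},y_i]^+$ for $1\le i\le h$.

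For $i<p$, we have $x_i\le y_i$ and $y_i-y_{i-1}\ge gB^i/2$. Also,
$$y_{i-1}-x_{i-1}\le2gB^{i-1}\le\theta(y_i-y_{i-1}).$$
The case $i>p$ is symmetric. For $i=p$, each end moves inward by at most
$$2gB^{h-1}\le\theta L_jB^{-h}/2\le\theta\lambda/2,$$
using $\delta\le B^{-2h}$ and $B^h\ge2h$. The new gap has length at least $\lambda/2$, which proves the claim.

Replace every $x_i$ by $y_i$. This preserves order and stays inside $[r_j,d_j]$. Each window is a union of consecutive gaps, so $W_\sigma\subseteq(W'_\sigma)^+$. Finally, $W'_\sigma\subseteq I$ implies $W_\sigma\subseteq I^+$. Hence $\mathrm{dem}_\rho(W',I)\le\mathrm{dem}_\rho(W,I^+)$. ∎

*2) Localizing the demand.* We next replace the demand by an estimate that depends on the options of only a few cells.

**Definition 3. Test Interval:** A *test interval* consists of a power of two $L$, called its scale, and an interval $I=[a,b]$. Here $a$ and $b$ are multiples of $\theta L$, and $L/2<|I|\le2L$.

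A job is *short* for $I$ if $L_j\le\theta L$. Let $F_\rho(I)$ be the total work on $\rho$ of the short jobs released in $[a-\theta L,b)$. A cell $Q$ is *relevant* to $I$ if $\theta L<|Q|\le2L/\delta$ and $[x_Q,x_Q+2|Q|]$ meets $I$. Writing $W_Q$ for the windows of the jobs belonging to $Q$, put
$$E_\rho(W,I)=F_\rho(I)+\sum_{Q\text{ relevant to }I}\mathrm{dem}_\rho(W_Q,I).$$
The cells *involved* in $I$ are its relevant cells and the cells of length $\theta L$ inside $[a-\theta L,b)$.

The term $F_\rho(I)$ does not depend on the windows. This prevents errors from accumulating over the scales.

Every interval $J$ lies in a test interval $I$ with
$$|I|\le(1+4\theta)|J|.\tag{1}$$
Indeed, take $L/2<|J|\le L$ and round the ends of $J$ outward.

**Lemma 3.** *Let $W$ be a grid assignment and $I$ a test interval of scale $L$.*

*(a) $\mathrm{dem}_\rho(W,I)\le E_\rho(W,I)\le(1+4\theta)\,|I|\,\mathrm{load}(W)$.*

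*(b) The cells involved in $I$ have total length at most $17L/\delta$.*

*(c) These cells lie in a common interval of length $8L/\delta$, and any two of them are neighbours.*

*Proof.* (a) If $L_j>2L/\delta$, every window of $j$ is longer than $2L$ and does not fit in $I$. Any other job with a window in $I$ either belongs to a relevant cell, or is short and released in $[a-\theta L,b)$. This gives the first inequality. The segments counted in $E_\rho$ are distinct and have their windows in $[a-\theta L,b+\theta L]$. This gives the second.

(b) The relevant cells of length $\lambda$ have total length at most $2L+3\lambda$. There are at most $\log_2(2/(\theta\delta))\le2/\delta$ possible values of $\lambda$, and their sum is at most $4L/\delta$. So the relevant cells contribute at most $16L/\delta$. The cells of length $\theta L$ add at most $3L\le L/\delta$.

(c) All involved cells lie in $[a-4L/\delta,\ b+2L/\delta]$, whose length is at most $8L/\delta=\kappa\theta L$. Their lengths lie between $\theta L$ and $2L/\delta$. ∎

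If the job set is feasible at unit speed, Lemmas 1–3 give a grid assignment $W^*$ with
$$E_\rho(W^*,I)\le(1+4\theta)(1+2\theta)|I|\le(1+7\theta)|I|\tag{2}$$
for every resource and every test interval.

*3) Building the menus.* A *selection* from sets of vectors takes one vector from each set.

**Lemma 4.** *Let $X_i\subseteq[0,c_i]^\Delta$, for $1\le i\le\ell$, be nonempty sets of at most $R$ vectors. Let $c=\sum_i c_i$ and $\xi\in(0,1]$. In $\ell R\,(2\Delta/\xi)^{O(\Delta)}$ operations one can list at most $(3/\xi+1)^\Delta$ selections such that the sum of every selection is within $\xi c$, in each coordinate, of the sum of some listed selection.*

*Proof.* Pad $\ell$ to a power of two with sets $\{0\}$, and place the sets at the leaves of a complete binary tree. Let $c_v$ be the sum of the $c_i$ below node $v$. The candidates at a leaf are its vectors. The candidates at an inner node are the sums of one retained vector from each child. At a node $v$ of height $z$, retain one candidate from each nonempty grid box of side $\xi c_v/(3(z+1)^2)$. If $c_v=0$, retain the zero vector.

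The nodes of height $z$ together add error at most $\xi c/(3(z+1)^2)$. Over all heights this is at most $2\xi c/3$. Thinning the root's list once more, with boxes of side $\xi c/3$, gives the stated size and accuracy. Selections are recovered through pointers. The work is at most
$$R\sum_{z\ge0}2\ell\,2^{-z}\big(4(z+1)^2/\xi\big)^{O(\Delta)}=\ell R\,(2\Delta/\xi)^{O(\Delta)}.\qquad∎$$

Let $w(Q)$ be the total execution time of the jobs belonging to $Q$. Feasibility requires $w(Q)\le2m|Q|$. Call $Q$ *heavy* if $w(Q)>\eta|Q|$, and *light* otherwise.

A cell is relevant to $\mathrm{poly}(1/\varepsilon)$ test intervals, since their scales lie between $\delta|Q|/2$ and $|Q|/\theta$. For a heavy cell, represent each option of each job by its demands over all resources and all these intervals. This vector has dimension at most $\Delta=\mathrm{poly}(1/\varepsilon)$, and its entries are at most the job's total execution time. Lemma 4 with $\xi=\eta/(2m)$ gives a *menu* of $2^{\mathrm{poly}(1/\varepsilon)}$ selections. For a light cell, the menu is one arbitrary selection. In both cases the following holds.

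> **(M)** Every choice of options for the jobs of $Q$ can be replaced by a menu entry that changes each of these demands by at most $\eta|Q|$.

Our *constraint program* asks for one menu entry per heavy cell such that
$$E_\rho(W,I)\le(1+8\theta)|I|\tag{3}$$
for every resource and every test interval that has a relevant heavy cell.

**Lemma 5.** *If the job set is feasible at unit speed, the constraint program has a solution, and every solution has load at most $1+\varepsilon$.*

*Proof.* Apply (M) to $W^*$ in every cell, and call the result $W^\circ$. By Lemma 3(b), each $E_\rho$ changes by at most $17\eta L/\delta<\theta|I|$. By (2), $W^\circ$ satisfies (3) for all test intervals.

Any solution $W$ agrees with $W^\circ$ on the light cells. So it also satisfies (3) for the test intervals omitted from the program. Lemma 3(a) and (1) give $\mathrm{load}(W)\le(1+8\theta)(1+4\theta)\le1+\varepsilon$. ∎

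*4) Decomposing the constraint program.* Let $G$ be the neighbour graph on the heavy cells. By Lemma 3(c), the variables of each constraint form a clique of $G$.

**Lemma 6.** *If the job set is feasible at unit speed, $G$ has treewidth at most $29\kappa\Lambda$.*

*Proof.* For any half-open interval $A$, let $V(A)$ be the set of heavy cells $Q$ with $x_Q\in A$ and $|Q|\le|A|$. Their jobs run within an interval of length $3|A|$, so their total work is at most $3m|A|$. Therefore
$$\sum_{Q\in V(A)}|Q|\le\Lambda|A|.\tag{4}$$

The *zone* of $Q$ is $[x_Q-\kappa|Q|,\,x_Q+\kappa|Q|]$. By (4), the zones of the cells in $V(A)$ have total length at most $2\kappa\Lambda|A|$. By averaging, some point in the middle third of $A$ lies in at most $6\kappa\Lambda$ of these zones.

Start with a root interval that contains all heavy cells. Whenever $V(A)\ne\emptyset$, cut $A$ at such a point into children $A_1$ and $A_2$. The process ends, because each cut reduces the length by at least a third and cells have length at least 1.

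Let $\partial(A)$ consist of the cells of $V(A)$ with a neighbour in $G$ outside $V(A)$. Take $Q\in\partial(A)$ and such a neighbour $Q'$.

- **Case 1: $|Q'|>|A|$.** Then $|Q|>|A|/\kappa$. By (4), at most $\kappa\Lambda$ cells of $V(A)$ are this long.
- **Case 2: $x_{Q'}\notin A$.** The zone of $Q$ contains $x_Q$ and $x_{Q'}$, and hence the endpoint of $A$ that separates them. Both points lie in the root, so this endpoint is the cut point of an ancestor $A'$. Since $V(A)\subseteq V(A')$, each endpoint of $A$ accounts for at most $6\kappa\Lambda$ cells.

Thus $|\partial(A)|\le13\kappa\Lambda$.

For an inner node, let $U(A)=V(A)\setminus(V(A_1)\cup V(A_2))$. Its cells are longer than $|A|/3$, so $|U(A)|\le3\Lambda$. Give $A$ the bag
$$U(A)\cup\partial(A_1)\cup\partial(A_2),$$
which has at most $29\kappa\Lambda$ members. Leaves get empty bags.

It remains to check that this is a tree decomposition. For a heavy cell $Q$, the nodes with $Q\in V(A)$ form a path from the root to the unique node with $Q\in U(A)$. If $Q\in\partial(A)$ at some node of this path, the same holds at every lower node of the path. So the bags containing $Q$ form a nonempty subpath. For an edge $QQ'$, take the lowest node with $Q,Q'\in V(A)$. Each of the two cells is either in $U(A)$, or in some $V(A_i)$ that omits the other, and then it is in $\partial(A_i)$. Both are therefore in the bag of $A$. ∎

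To find a decomposition we use Korhonen's algorithm [7]. Given a graph with $\nu$ vertices and an integer $t$, it takes time $2^{O(t)}\nu$ and either returns a tree decomposition of width at most $2t+1$ or certifies that the treewidth exceeds $t$.

> **Algorithm 1: Approximation Scheme (General Model)**
>
> **Input:** $N$ jobs and $\varepsilon\in(0,1]$. **Output:** a window assignment, or None.
>
> 1. Group the jobs into cells. If some $w(Q)>2m|Q|$, return None.
> 2. Build the menus, the constraints (3) and the graph $G$.
> 3. Run [7] with $t=29\kappa\Lambda$. If it finds no decomposition, return None.
> 4. Solve the constraint program over the decomposition. If it has no solution, return None.
> 5. Run EDF at speed $1+\varepsilon$ on the resulting windows. Return them if all are met, and None otherwise.

**Theorem 2.** *For fixed $m$ and $k$, Algorithm 1 either returns a window assignment of load at most $1+\varepsilon$ or correctly reports infeasibility at unit speed. It uses $2^{\mathrm{poly}(1/\varepsilon)}N+\mathrm{poly}(1/\varepsilon)N\log N$ operations.*

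*Proof.* Step 5 verifies any assignment that is returned. On a feasible job set, Step 1 passes, Step 3 passes by Lemma 6, and Steps 4 and 5 pass by Lemma 5.

Jobs belong to at most $N$ cells. Each cell has $\mathrm{poly}(1/\varepsilon)$ neighbours and appears in $\mathrm{poly}(1/\varepsilon)$ constraints, all found by sorting and binary search. To compute the values $F_\rho(I)$, insert the jobs in order of increasing scale into a range-sum tree indexed by release time. Each value is then one $O(\log N)$ query. The menus cost $2^{\mathrm{poly}(1/\varepsilon)}N$ by Lemma 4.

Every clique lies in a bag, so each constraint can be checked at one bag. The standard dynamic program processes the $O(N)$ bags from the leaves upward. It records which menu choices for a bag extend to a solution of its subtree. A bag has $\mathrm{poly}(1/\varepsilon)$ variables with $2^{\mathrm{poly}(1/\varepsilon)}$ values each, so Steps 3 and 4 cost $2^{\mathrm{poly}(1/\varepsilon)}N$. EDF costs $O(N\log N)$. ∎

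**Corollary 1.** *(a) Suppose a job set with integer execution times remains feasible when they are multiplied by $1+\varepsilon$. Then a time-slotted unit-speed schedule can be found within the bound of Theorem 2.*

*(b) The minimum feasible speed can be approximated within $(1+\varepsilon)^2$ by $O(\log(2+\varepsilon^{-1}\log(kN)))$ calls to Algorithm 1.*

*Proof.* For (a), run Algorithm 1 on the enlarged execution times. Its windows have load at most 1 for the original ones, so Lemma 1(b) applies.

For (b), let $u$ be the largest ratio $C_\sigma/(d_j-r_j)$ over all jobs $j$ and their segments $\sigma$. The minimum speed is at least $u$. It is at most $kNu$, as one sees by splitting each $[r_j,d_j]$ equally among its segments in a topological order. Use binary search over the speeds $u(1+\varepsilon)^i$, dividing the execution times by the speed being tested. ∎

## IV. CRS Problem under Multi-Mode Model

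Each job now has an explicit list of *modes*, of which one must be chosen. A mode is a partially ordered set of at most $k$ segments, with its own resources and execution times, together with a nonnegative cost. Modes can express the choice of a channel or core for each segment, or a cheaper control law of lower quality. An empty mode represents skipping the job at a penalty.

### A. Algorithm Overview

Two parts of Section III no longer apply. The heavy cells now depend on the chosen modes, and so does $F_\rho(I)$. We instead run a dynamic program on the binary tree of cells. It passes total work upward at high precision, while the demand constraints read only low-precision summaries. After a translation of time, a state needs only $O(\log N)$ summaries.

### B. Design details of the algorithm under multi-mode model

Assume $N\ge2$. Delete every mode that needs more than $d_j-r_j$ units of some resource, and report infeasibility if a job has no mode left. An option now consists of a mode and grid windows for it. Let $p=2N+1$, and let $\Gamma$ be the least power of two above $2\kappa Np$.

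**Lemma 7.** *In polynomial time, all release times and deadlines can be increased by a common rational amount so that, for every job $j$, the interval $[r_j-\kappa NL_j,\ r_j+\kappa NL_j]$ lies in one cell of length $\Gamma L_j$.*

*Proof.* Let $M=\Gamma\max_jL_j$, and consider the shifts $uM/p$ for $0\le u<p$. Since $p$ is odd, their residues modulo $\Gamma L_j$ are the $p$ distinct multiples of $\Gamma L_j/p$. These are more than $2\kappa NL_j$ apart. So each job rules out at most one shift, and some shift remains. ∎

Apply this translation before defining cells and options. Lemmas 2 and 3 do not use integrality, so they still hold. Let the root be the smallest cell starting at 0 that contains all release times and has length at least $M$. The number $H$ of cell lengths up to that of the root is polynomial in the input size. A cell within the root is *occupied* if some job belongs to it or to one of its subcells. There are at most $NH$ occupied cells.

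A test interval *counts* the jobs of its relevant cells and the short jobs released in $[a-\theta L,b)$. It is *active* if it counts a job with $L_j\ge\theta L/N$. There are polynomially many active intervals. An inactive interval has demand at most $\theta L<|I|$ under any options, because each job needs at most $L_j$ units of each resource.

**Definition 4. Exposed Cell:** A cell $Q$ contained in a cell $A$ is *exposed in $A$* if some active test interval involves both $Q$ and a cell not contained in $A$.

**Lemma 8.** *At most $O(\kappa\log(\kappa\Gamma))$ cells are exposed in any cell $A$.*

*Proof.* Let $I$, of scale $L$, witness that $Q$ is exposed, and let job $j$ make $I$ active. Then $\theta L/N\le L_j\le2L/\delta$, and $r_j$ lies in an involved cell. By Lemma 3(c), all involved cells are within $8L/\delta\le\kappa NL_j$ of $r_j$. By Lemma 7, they lie in one cell $A'$ of length $\Gamma L_j$.

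The cell $A'$ meets $A$ and is not contained in it, so it contains $A$. Hence $|A|\le2\Gamma L/\delta$ and $|Q|\ge\theta L\ge|A|/(\kappa\Gamma)$. This leaves $O(\log(\kappa\Gamma))$ possible lengths for $Q$.

Moreover, $Q$ has a neighbour that either contains $A$ or is disjoint from $A$. In both cases $x_Q$ is within $\kappa|Q|$ of an endpoint of $A$. This leaves $O(\kappa)$ cells of each length. ∎

Put $\xi=\eta/H$. Each occupied cell $Q$ has three objects.

- **Table.** Describe an option of a job belonging to $Q$ by its demand vector from Section III and its total work on each resource. Round every entry up to a multiple of $\xi|Q|/N$. For each attainable sum of rounded vectors over the jobs of $Q$, store a cheapest selection.
- **Counter.** Given a table entry, add its work vector to the counters of the two halves of $Q$. Round up to multiples of $\xi|Q|$.
- **Summary.** Round the counter and the demand part of the table entry up to multiples of $\eta|Q|$.

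Unoccupied or nonexistent cells contribute zero. We discard any vector with an entry above $3|Q|$. A table then has at most $(3N/\xi+1)^{\Delta+m}$ entries and is built by adding one job at a time. A counter has at most $(3/\xi+1)^m$ values. A summary has at most $(3/\eta+1)^{\Delta+m}$ values, a number independent of the input.

Let $\widehat E_\rho(I)$ be the sum of the summarized demands of the cells relevant to $I$ and the summarized counters of the involved cells of length $\theta L$. We require, for every resource and every active $I$,
$$\widehat E_\rho(I)\le(1+9\theta)|I|.\tag{5}$$

**Theorem 3.** *Fix $m$, $k$ and $\varepsilon$. Given an explicit list of multi-mode jobs, a polynomial-time algorithm either correctly reports that no choice of modes is feasible at unit speed, or returns modes and windows of load at most $1+\varepsilon$. The returned cost is no larger than that of any choice of modes feasible at unit speed.*

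*Proof.* We compute a cheapest choice of table entries satisfying (5), and report infeasibility if there is none.

All rounding is upward, so $E_\rho\le\widehat E_\rho$. By Lemma 3(a) and (1), any such choice has load at most $(1+9\theta)(1+4\theta)\le1+\varepsilon$.

Now take modes feasible at unit speed, with grid windows satisfying (2). In each cell, choose the table entry with the same rounded sum. This does not increase the cost. Each cell $Q'\subseteq Q$ adds error at most $2\xi|Q'|$ to the counter of $Q$, so that counter exceeds the true work by at most $2\xi H|Q|=2\eta|Q|$. Every summary entry thus exceeds its true value by at most $3\eta|Q|$. True values are at most $2|Q|$ by feasibility, so nothing needed is discarded. By Lemma 3(b), the total error in $\widehat E_\rho(I)$ is at most $51\eta L/\delta<2\theta|I|$. Hence (5) holds.

It remains to find the cheapest choice. A state of an occupied cell $A$ consists of its counter and the summaries of the cells exposed in $A$. Since $\Gamma=O(\kappa N^2)$, Lemma 8 bounds the number of states by $(3/\xi+1)^mN^{\mathrm{poly}(1/\varepsilon)}$.

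Process the cells from the bottom up, trying all pairs of states for the halves of $A$ and all table entries of $A$. Check those constraints (5) whose involved cells all lie in $A$ but not in a single half. Every cell in such a constraint is either $A$ itself or exposed in a half. The same is true of every cell exposed in $A$. So the checks and the new state are determined by the data tried. Keep the cheapest way to reach each state. Every active constraint is checked at some occupied cell within the root, so the cheapest root state gives the required choice. ∎

## V. CRS Problem under Sporadic Model

A sporadic task $i$ releases identical jobs at least $T_i$ apart. Each has at most $k$ segments and relative deadline $D_i\le T_i$, where $D_i$ and $T_i$ are integers. Release times are not known in advance, so we fix windows per task.

**Definition 5. Template:** A *template* assigns windows within $[0,D_i]$ to the segments of each task $i$. Every job uses these windows, shifted by its release time. The load of a template is the supremum of the loads over all legal release sequences.

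Theorem 1 does not apply here, because the benchmark is the best template and not the best schedule.

**Theorem 4.** *Fix $m$ and $k$. For constrained-deadline sporadic tasks, one can either find a template of load at most $1+\varepsilon$ or correctly report that none has load at most 1. The time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the size of the task description.*

*Proof.* Let $\mathrm{dbf}_{i\rho}(W,t)$ be the largest demand that task $i$ can place on $\rho$ in an interval of length $t$. Tasks release independently, so the load is $\sup_{\rho,t}\sum_i\mathrm{dbf}_{i\rho}(W,t)/t$.

To evaluate $\mathrm{dbf}_{i\rho}$, move the first contributing job earlier until one of its counted windows starts at the left end of the interval. Release all later jobs as early as allowed. Since $D_i\le T_i$, no counted window leaves the interval. It therefore suffices to evaluate at most $k$ periodic sequences.

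Define scales $L_i$ and options using the intervals $[0,D_i]$. The containment in Lemma 2 is invariant under shifts. So if some template has load at most 1, some grid template has load at most $1+2\theta$.

Let $C_{i\rho}$ be the work of one job of task $i$ on $\rho$. Reject if $\sum_iC_{i\rho}/T_i>1$ for some $\rho$. Otherwise, for $t\ge T_{\max}/\theta$, every template has demand at most
$$\sum_iC_{i\rho}(t/T_i+2)\le t+2T_{\max}\le(1+2\theta)t.$$
For $t<\delta$, no grid window fits. Every other length rounds up, by a factor of at most $1+2\theta$, to a *test length*. This is a multiple $t$ of $\theta L$ in $(L/2,L]$, where $L$ is a power of two between $\delta$ and $2T_{\max}/\theta$. Define
$$E_\rho(W,t)=\sum_{L_i\le\theta L}C_{i\rho}\Big\lceil\frac{t+\theta L}{T_i}\Big\rceil+\sum_{\theta L<L_i\le L/\delta}\mathrm{dbf}_{i\rho}(W,t).$$
Tasks with $L_i>L/\delta$ have no grid window of length at most $t$. For a task in the first sum, the ceiling bounds the number of contributing jobs, and that many whole jobs can fit in an interval of length $t+2\theta L$. Hence, for grid templates,
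$$\sum_i\mathrm{dbf}_{i\rho}(W,t)\le E_\rho(W,t)\le(1+4\theta)\,t\cdot\mathrm{load}(W).$$

Group the tasks by scale $\lambda$. Reject if a group has total execution time above $m\lambda$, since its tasks may release together. A task in the second sum has $T_i>\theta L/2$, so it contributes at most $3/\theta$ times its execution time. Lemma 4 with $\xi=\eta\theta/(3m)$ gives each group a menu of size $2^{\mathrm{poly}(1/\varepsilon)}$ and error at most $\eta\lambda$. The errors in any $E_\rho(W,t)$ sum to at most $2\eta L/\delta<\theta t$.

So if a template of load at most 1 exists, some choice of menu entries satisfies $E_\rho(W,t)\le(1+8\theta)t$ for all resources and test lengths. Any such choice has load at most $(1+8\theta)(1+2\theta)\le1+\varepsilon$. Each constraint depends on at most $\log_2(1/(\theta\delta))$ consecutive scales. A dynamic program that sweeps the scales, remembering that many menu entries, finds such a choice or shows that there is none. ∎

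## VI. Related Work

The CRS model, and the approach of adjusting intermediate deadlines against overloaded intervals before running EDF, come from Wu et al. [1]. Bettati and Liu [2] gave tractable cases and heuristics for end-to-end flow shops, including ones that revisit a processor. Local deadline assignment is studied in [8], [9]. Chen and Liu [10] analysed speedup factors of fixed relative deadlines for self-suspending tasks. Recent work [11] uses offsets and per-segment deadlines for processors with a preemptive accelerator. For independent sporadic tasks on one resource, approximate demand tests are well known [12]. There the windows are given, whereas here they must be chosen.

The closest approximation scheme is that of Jansen, Solis-Oba and Sviridenko [4], which also fixes the numbers of machines and operations per job. It covers preemption, and also release and delivery times, with error relative to the overall objective value. Theorem 2 meets every individual deadline, and recovers a scheme for preemptive makespan when all jobs share one release time and deadline. Chen et al. [13] derive guarantees for frame-based real-time systems from job shop approximations. Im et al. [14] give quasi-polynomial dynamic programs with speed augmentation for non-preemptive single-segment jobs. Hwang [15] gives an efficient scheme, based on a recursive split of the time line, for assigning jobs with fixed execution intervals to machines.

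Several of our tools have earlier sources. Lemma 4 is a form of rounded knapsack dynamic programming [16]. Section IV follows the shifted-dissection paradigm of Arora [17], with deterministic shifts in the manner of Chan [18]. Its logarithmic boundary is analogous to the logarithmic treewidth of hyperbolic intersection graphs [19]. Inequality (4) is known in harmonic analysis as a Carleson packing condition. We derive it from feasibility and use it to obtain constant treewidth. Encoding independent sets by congruences follows Bonifaci et al. [20], who use release offsets. In Theorem 1 the tasks are synchronous, and the anchor's sensing segment supplies the offset.

## VII. Conclusion and Future Work

For fixed numbers of preemptive resources and segments per job, an arbitrarily small fixed increase in speed makes offline end-to-end scheduling solvable in time near-linear in the number of jobs. For periodic composite tasks, no such scheme is polynomial or pseudo-polynomial in the task description unless P = NP.

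The constants in our algorithms are very large, and we make no claim of practical efficiency. Reducing them is the first open problem. Others are to find the best speedup factor attainable in time polynomial in a periodic task description, and to decide whether the exponent in Theorem 3 can be made independent of $\varepsilon$.

## References

[1] P. Wu, C. Fu, T. Wang, M. Li, Y. Zhao, C. J. Xue, and S. Han, "Composite resource scheduling for networked control systems," arXiv:2109.13211, 2021.

[2] R. Bettati and J. W.-S. Liu, "End-to-end scheduling to meet deadlines in distributed systems," *ICDCS*, 1992.

[3] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, 2000.

[4] K. Jansen, R. Solis-Oba, and M. Sviridenko, "Makespan minimization in job shops: A linear time approximation scheme," *SIAM J. Discrete Math.*, 2003.

[5] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, 1974.

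[6] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[7] T. Korhonen, "A single-exponential time 2-approximation algorithm for treewidth," *FOCS*, 2021.

[8] B. Kao and H. Garcia-Molina, "Deadline assignment in a distributed soft real-time system," *IEEE Trans. Parallel Distrib. Syst.*, 1997.

[9] S. Hong, T. Chantem, and X. S. Hu, "Meeting end-to-end deadlines through distributed local deadline assignments," *RTSS*, 2011.

[10] J.-J. Chen and C. Liu, "Fixed-relative-deadline scheduling of hard real-time tasks with self-suspensions," *RTSS*, 2014.

[11] "Scheduling multi-segment tasks on preemptive CPU-accelerator platforms under EDF," arXiv:2612.08075, 2026.

[12] K. Albers and F. Slomka, "An event stream driven approximation for the analysis of real-time systems," *ECRTS*, 2004.

[13] J.-J. Chen, J. Shi, G. von der Brüggen, and N. Ueter, "Scheduling of real-time tasks with multiple critical sections in multiprocessor systems," arXiv:2007.08302, 2020.

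[14] S. Im, S. Li, B. Moseley, and E. Torng, "A dynamic programming framework for non-preemptive scheduling problems on multiple machines," *SODA*, 2015.

[15] J. Hwang, "An EPTAS for vector scheduling with time intervals," arXiv:2609.33493, 2026.

[16] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, 1975.

[17] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, 1998.

[18] T. M. Chan, "Approximate nearest neighbor queries revisited," *Discrete Comput. Geom.*, 1998.

[19] S. Kisfaludi-Bak, "Hyperbolic intersection graphs and (quasi)-polynomial time," *SODA*, 2020.

[20] V. Bonifaci, H.-L. Chan, A. Marchetti-Spaccamela, and N. Megow, "Algorithms and complexity for periodic real-time scheduling," *ACM Trans. Algorithms*, 2012.
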